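# Ordering Models by Depth e-values in Finite Samples and Any Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

The e-value of a model is the mean data depth of its estimate within the sampling distribution of the full model estimate. The main theorem of Majumdar and Chatterjee (2022) asserts that, in fixed dimension and large samples, e-values rank nested adequate models by parsimony and put inadequate models last. We show that this fails when coefficient estimates are strongly correlated. We repair it by a projection that needs no refitting, and then strengthen it.

With Mahalanobis depth, the ordering holds for every sample size, every dimension $p$ and every unbiased estimator with nonsingular covariance, under explicit signal conditions. The worst-case signal needed to retain a feature is $(1+o(1))(p/2)^{1/3}$ standard errors. Rescaling the depth lowers this to $1+\epsilon$. For halfspace depth of a sample mean, the ordering holds up to $p\asymp\sqrt n$ and can fail beyond that order. A sample version of the method needs only $O(\log p)$ resamples.

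## 1 Introduction

Wrapper methods of feature selection score subsets of features, and must search among $2^p$ of them. Embedded methods such as the Lasso avoid the search at the price of shrinkage. Majumdar and Chatterjee (2022), MC below, proposed a wrapper that fits only the full model. Its score is the *e-value* $\mathbb E D(\hat\theta_{\mathcal M},[\hat\theta])$. Here $D$ is a depth function, $[\hat\theta]$ is the law of the full estimate, and $\hat\theta_{\mathcal M}$ is a *plug-in* estimate that overwrites the omitted coordinates by zero. (The name is unrelated to e-values in testing by betting.)

The method rests on Theorem 5.1 of MC. It says that, for fixed $p$, an asymptotically elliptical estimator and large $n$, e-values decrease along nested adequate models and exceed those of inadequate models. It does not say how large $n$ must be, how strong a feature must be, or what happens when $p$ grows. It also needs a correction.

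**How the ordering fails, and how to restore it.** Take a Gaussian linear regression with two features of sample correlation $0.9$, true parameter $(5,0)$, and Mahalanobis depth. At every sample size,

$$\text{full model: } \mathbb E\frac1{1+\chi_2^2}\approx0.461,\qquad \text{true model, plug-in: } \mathbb E\frac1{1+\chi_1^2/0.19}\approx0.398 .$$

The irrelevant feature is therefore retained. Overwriting a coordinate moves the estimate off the long axis of the depth contours. If we project in the geometry of those contours instead, the true model scores $\mathbb E(1+\chi_1^2)^{-1}\approx0.656$. With $V=\operatorname{Cov}\hat\theta$, this gives the following rule.

> **Algorithm 1: selection by projected e-values**
> 1. Compute $e(\mathcal M_*)=\mathbb E D(\hat\theta,[\hat\theta])$.
> 2. For each $j$, compute $e(\mathcal M_{-j})=\mathbb E D(\hat\theta-\hat\theta_jV_{\cdot j}/V_{jj},[\hat\theta])$.
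> 3. Return $\{j:e(\mathcal M_{-j})<e(\mathcal M_*)\}$.

Our main result, Theorem 5.1, orders the projected e-values with no asymptotics, no ellipticity and no bound on $p$. Theorem 5.4 gives sharp signal thresholds. Theorem 5.5 treats every depth under MC's assumptions, and shows that the projection is forced. Theorem 5.6 finds the critical dimension for halfspace depth. Theorem 5.7 is the sample version.

## 2 Related work

Three lines of work are close to ours.

The first concerns e-values. The ordering statement already appears as Theorem 4.3 of Majumdar and Chatterjee (2017), who defer a detailed study of diverging $p$. Majumdar et al. (2018) use quantiles and coordinatewise scores that are not affine invariant, again asymptotically in fixed dimension. We know of no earlier correction of the theorem, and no finite-sample or growing-dimension version.

The second is selection from a single fit. Our projection is the classical restricted estimator, used for selection by Lawless and Singhal (1978); see also Wang and Leng (2007). Weighing squared bias against the number of parameters goes back to Mallows (1973). Drop-one and $t$-statistic rules are analyzed by Nishii et al. (1988), Zheng and Loh (1995) and Bai et al. (2023). For quadratic loss, the comparison of two models follows from linearity of expectation. Mean depth is nonlinear, and Theorem 5.4 shows that this can cost a power of $p$.

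The third relates halfspace depth to the Cramér transform, mainly for log-concave laws (Brazitikos et al., 2022; Pafis, 2026). We use this link, Cramér's exponential tilting, and Stein's method (Chen et al., 2011). Our problem needs a multiplicative error close to one, because the e-values being compared can be exponentially small and differ only by a constant factor.

## 3 Preliminaries

**Models.** A model $\mathcal M$ has a set $\mathcal S$ of free indices and known constants $C_j$ for $j\notin\mathcal S$. Put $\Theta_{\mathcal M}=\{\theta\in\mathbb R^p:\theta_j=C_j,\ j\notin\mathcal S\}$ and $|\mathcal M|=|\mathcal S|$. The model is *adequate* if $\Theta_{\mathcal M}$ contains the true parameter $\theta_0$. We write $\mathcal M\prec\mathcal M'$ if $\Theta_{\mathcal M}\subsetneq\Theta_{\mathcal M'}$.

The class $\mathbb M_0$ consists of models whose constants are all zero. It contains the full model $\mathcal M_*$, the drop-one models $\mathcal M_{-j}$, and the true model $\mathcal M_0$ with $\mathcal S_0=\operatorname{supp}\theta_0$.

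**Estimators.** Except in Theorems 5.5 and 5.7, $\hat\theta$ is a random vector with mean $\mu$ and positive definite covariance $V$. The underlying data may be dependent. Put

$$Z=V^{-1/2}(\hat\theta-\mu),\qquad B=\sup_{|u|=1}\mathbb E\big[\langle u,Z\rangle^2|Z|^2\big]\le\infty .$$

If $\mathbb E\langle u,Z\rangle^4\le K$ for all unit $u$, then $B\le Kp$ by Cauchy–Schwarz.

**Depth functions.** All depths are affine invariant. The Mahalanobis depth at scale $L>0$ is

$$D_L(x,[\hat\theta])=h_L\big(|V^{-1/2}(x-\mu)|^2\big),\qquad h_L(q)=\frac L{L+q}.$$

The usual choice is $L=1$. Halfspace depth is $\inf_{|u|=1}\mathbb P(\langle u,\hat\theta-x\rangle\ge0)$. For a general depth we use the following consequence of MC's conditions (A1) and (B1)–(B5).

**(A)** The dimension, $\theta_0$ and a positive definite $V$ are fixed. For some $a_n\to\infty$, $Z_n=a_nV^{-1/2}(\hat\theta-\theta_0)$ converges in law to a spherical $Z$ with a density. Also $D(z,[Z_n])\to h(|z|^2)$ uniformly in $z$, where $h$ is continuous on $[0,\infty)$ and strictly decreases to zero.

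## 4 The projected e-values framework

Let $\Pi_{\mathcal M}x$ be the point of $\Theta_{\mathcal M}$ nearest to $x$ in the norm $|V^{-1/2}\cdot|$:

$$\Pi_{\mathcal M}x=x-V_{\cdot\,\mathcal S^c}(V_{\mathcal S^c\mathcal S^c})^{-1}(x_{\mathcal S^c}-C).$$

It equals the plug-in map exactly when $V_{\mathcal S\mathcal S^c}=0$. Define

$$e(\mathcal M)=\mathbb E D(\Pi_{\mathcal M}\hat\theta,[\hat\theta]),\qquad \Delta(\mathcal M)=\min_{\theta\in\Theta_{\mathcal M}}|V^{-1/2}(\theta-\mu)|^2 .$$

In particular $\Delta(\mathcal M_{-j})=\mu_j^2/V_{jj}$. If $\mu=\theta_0$, the adequate models are those with $\Delta=0$.

Let $P_{\mathcal M}$ be the orthogonal projection onto $V^{-1/2}\mathbb R^{\mathcal S}$. In standardized coordinates $\Pi_{\mathcal M}$ is an orthogonal projection onto an affine subspace, so

$$V^{-1/2}(\Pi_{\mathcal M}\hat\theta-\mu)=P_{\mathcal M}Z+b_{\mathcal M},\qquad P_{\mathcal M}b_{\mathcal M}=0,\qquad |b_{\mathcal M}|^2=\Delta(\mathcal M).\tag{1}$$

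### 4.1 Resampling approximation

Let $\varphi_1,\dots,\varphi_n\in\mathbb R^p$ be estimated influence vectors of the observations or clusters, with $\hat\sigma_j^2=\sum_i\varphi_{ij}^2>0$. For a minimizer of $\sum_i\psi_i$, take $\varphi_i=-(\sum_l\psi_l'')^{-1}\psi_i'$ at $\hat\theta$.

As in MC, we inflate the resampling spread by a factor $\tau$. Draw $g_r=\tau\sum_iW_{ri}\varphi_i$ for $r\le R$, with independent standard Gaussian $W_{ri}$. We replace $[\hat\theta]$ by the uniform law on the $2R$ points $\hat\theta\pm g_r$. Its covariance $\hat V=R^{-1}\sum_rg_rg_r^\top$ may be singular, so we compute depths and projections inside the affine hull of these points.

### 4.2 Fast algorithm for best subset selection

In the inner product $x^\top\hat V^+y$ on the range of $\hat V$, the component of $g_r$ normal to $\{x_j=0\}$ has squared length $g_{rj}^2/\hat V_{jj}$. Formula (1) then gives closed forms.

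> **Algorithm 2: sample version**
> 1. Draw $g_1,\dots,g_R$ and compute $Q_r=g_r^\top\hat V^+g_r$.
> 2. Put $\hat e(\mathcal M_*)=R^{-1}\sum_rh_L(Q_r)$.
> 3. Put $\hat e(\mathcal M_{-j})=R^{-1}\sum_rh_L\big(Q_r+(\hat\theta_j^2-g_{rj}^2)/\hat V_{jj}\big)$.
> 4. Return $\hat{\mathcal S}=\{j:\hat e(\mathcal M_{-j})<\hat e(\mathcal M_*)\}$.

The numbers $Q_r/R$ are the leverages of the matrix with rows $g_r^\top$. Hence $Q_r\le R$, with equality when the rows are linearly independent.

## 5 Theoretical results

For $\mathcal M\prec\mathcal M'$, put $d=|\mathcal M|$, $k=|\mathcal M'|-d$, and

$$A=|P_{\mathcal M}Z|^2+\Delta(\mathcal M'),\qquad T=|(P_{\mathcal M'}-P_{\mathcal M})Z|^2 .$$

Since $\mathbb ET=k>0$, there is a unique $\kappa=\kappa(\mathcal M,\mathcal M')>0$ with

$$\mathbb Eh_L(A+\kappa)=\mathbb Eh_L(A+T).\tag{2}$$

**Theorem 5.1.** *Use the depth $D_L$. The following hold in every dimension, for every law of $\hat\theta$ with positive definite covariance.*

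1. *For every pair $\mathcal M\prec\mathcal M'$, the difference $e(\mathcal M)-e(\mathcal M')$ has the sign of $\kappa-\{\Delta(\mathcal M)-\Delta(\mathcal M')\}$, and*
$$k\Big(1+\frac BL\Big)^{-2}\le\kappa\le k\Big(1+\frac d{L+\kappa}\Big)^2.\tag{3}$$
2. *Suppose $\mu=\theta_0$. For any adequate $\mathcal M_1\prec\dots\prec\mathcal M_m$ and any $\mathcal M$ with $\Delta(\mathcal M)>p$,*
$$e(\mathcal M_1)>\dots>e(\mathcal M_m)\ge\frac L{L+p}>\frac L{L+\Delta(\mathcal M)}\ge e(\mathcal M).$$
*The cutoff $p$ is the smallest that guarantees $e(\mathcal M_m)>e(\mathcal M)$.*

If $\|V\|=O(a_n^{-2})$, a model at a fixed distance from $\theta_0$ has $\Delta\gtrsim a_n^2$. Part 2 then gives the whole ordering as soon as $p=o(a_n^2)$. Part 1 also covers biased estimators, and shows that selection needs far less than $\Delta>p$.

**Corollary 5.2.** *Let $\mu=\theta_0$, and suppose $\theta_{0j}^2>(1+p/L)^2\lambda_{\max}(V_{\mathcal S_0\mathcal S_0})$ for all $j\in\mathcal S_0$. Then $\mathcal M_0$ is the unique maximizer of $e$ over the $2^p$ models in $\mathbb M_0$.*

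**Corollary 5.3.** *Let $\mu=\theta_0$. Algorithm 1 with $D_L$ selects no null feature. It selects every $j$ with $|\theta_{0j}|>(1+p/L)\sqrt{V_{jj}}$.*

With $L=p/\epsilon$, a signal above $1+\epsilon$ standard errors therefore suffices under every law. No $L$ gives a guarantee below one standard error, since $\kappa=1$ when $T\equiv1$. The next theorem describes the usual scale.

**Theorem 5.4.** *Let $L=1$.*

1. *For pairs with $\Delta(\mathcal M')=0$, as $d/k\to\infty$,*
$$\sup\kappa=(1+o(1))\,(kd^2/4)^{1/3},$$
*where the supremum is over laws of $Z$ with mean zero and identity covariance. In particular, the worst-case threshold of Algorithm 1 is $(1+o(1))(p/2)^{1/3}$ standard errors.*
2. *Suppose $\hat\theta=\theta_0+\Gamma\varepsilon$, where $\Gamma$ is any fixed matrix of rank $p$. Let the $\varepsilon_i$ be independent, with mean $0$, variance $1$ and fourth moment at most $K$. Then $|\kappa(\mathcal M_{-j},\mathcal M_*)-1|\le C_K/\sqrt p$ for all $j$.*

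We now return to MC's setting of an arbitrary depth.

**Theorem 5.5.** *Assume (A). In parts 2 and 3, let $Z$ be standard Gaussian.*

1. *Compute the projections from $V$ or from a consistent estimate of it. Then $e(\mathcal M)\to\mathbb Eh(Z_1^2+\dots+Z_{|\mathcal M|}^2)$ for adequate $\mathcal M$, and $e(\mathcal M)\to0$ otherwise. Thus, in any finite family and for large $n$, smaller adequate models beat larger ones, nested or not, and all of them beat the inadequate models.*
2. *Let $\mathcal M$ be adequate. Replace $\Pi_{\mathcal M}$ by any other fixed affine map onto $\Theta_{\mathcal M}$ that fixes $\Theta_{\mathcal M}$ pointwise. Then there is a strictly increasing Lipschitz $\phi$, with $\phi(0)=0$, such that the depth $\phi\circ D$ ranks $\mathcal M$ strictly below $\mathcal M_*$ for all large $n$.*
3. *Let $p\ge2$, $\theta_{0j}=0$ and $v=V_{jj}(V^{-1})_{jj}$. The plug-in e-value of $\mathcal M_{-j}$ tends to $\mathbb Eh(\chi^2_{p-2}+v\chi_1^2)$, with independent summands. There is $v^*(h,p)\in(1,\infty)$ such that this limit exceeds that of $\mathcal M_*$ if $v<v^*$, and is smaller if $v>v^*$. For $h=h_1$ we have $v^*>2$, and $v^*\to2$ as $p\to\infty$.*

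Part 3 contradicts MC's ordering for every depth they allow. Their proof takes standardization by $V^{-1/2}$ to preserve coordinate subspaces, which is not so for general $V$. Part 1 with diagonal $V$ also corrects their claim that all adequate models share one limit.

In growing dimension the choice of depth matters.

**Theorem 5.6.** *Use halfspace depth. Let $\mu=\theta_0$ and $Z=n^{-1/2}\sum_{i=1}^n\xi_i$. Assume the $\xi_i$ are i.i.d., with $\mathbb E\exp(\langle u,\xi_1\rangle^2/K^2)\le2$ for all unit $u$.*

1. *There are $c_0,C_0>0$, depending only on $K$, such that the following hold whenever $p\le c_0\sqrt n$:*
   - *$e(\mathcal M)>e(\mathcal M')$ for all adequate $\mathcal M\prec\mathcal M'$;*
   - *$e(\mathcal M_{-j})<e(\mathcal M_*)$ if $\theta_{0j}^2\ge C_0V_{jj}$;*
   - *$e(\mathcal M)<e(\mathcal M_*)$ if $\Delta(\mathcal M)\ge C_0p$.*
2. *There are absolute constants $K,c_1,C_1>0$ with the following property. Whenever $C_1\sqrt n\le p\le c_1n$, some such law has $V=I/n$, $\theta_{01}=0$ and $e(\mathcal M_{-1})<e(\mathcal M_*)$.*

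Finally, we pass to the sample level.

**Theorem 5.7.** *Let $0<\epsilon\le1/2$. Suppose that either $L\ge R/\epsilon$, or $L>0$ is arbitrary and $R\le\operatorname{rank}(\varphi_1,\dots,\varphi_n)$. Conditionally on any data, with probability at least $1-2p(R+1)e^{-R\epsilon^2/2}$,*

$$\{j:|\hat\theta_j|>(1+\epsilon)^2\tau\hat\sigma_j\}\subseteq\hat{\mathcal S}\subseteq\{j:|\hat\theta_j|>(1-\epsilon)^2\tau\hat\sigma_j\}.\tag{4}$$

For fixed $\epsilon$, a number $R=O(\log p)$ of resamples thus ties Algorithm 2 to Wald thresholding, even when $p>n$. Suppose $|\hat\theta_j-\theta_{0j}|/\hat\sigma_j$ is at most $z_0$ off $\mathcal S_0$ and at most $z_1$ on $\mathcal S_0$. With $\tau=z_0/(1-\epsilon)^2$, (4) gives $\hat{\mathcal S}=\mathcal S_0$ whenever

$$\min_{j\in\mathcal S_0}\frac{|\theta_{0j}|}{\hat\sigma_j}>z_1+\Big(\frac{1+\epsilon}{1-\epsilon}\Big)^2z_0 .$$

Only coordinatewise bounds on the estimator enter. Under standard Gaussian tails the right side can be brought, to first order, arbitrarily close to $\sqrt{2\log|\mathcal S_0|}+\sqrt{2\log p}$. This is the known exact recovery boundary for independent Gaussian coordinates (Butucea et al., 2018).

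## 6 Examples

These examples are analytic; we report no simulations.

**Linear regression.** Let the errors be Gaussian and $(X^\top X/n)_{ij}=\rho^{|i-j|}$. Interior features have $v=(1+\rho^2)/(1-\rho^2)$. For $\rho>1/\sqrt3$ and large $p$, the population plug-in rule with $D_1$ retains every interior null feature, whatever $n$ is. Algorithm 1 retains none.

MC report good simulation results for similar designs. Their printed resampling formula uses the inverse square root of the Hessian, so the simulated cloud need not have the shape of $V$. We have not examined whether this explains the difference.

**Mixed effect models.** Suppose the random effects and errors are linear in independent centered variables of bounded kurtosis. Generalized least squares with any fixed working covariance then satisfies part 2 of Theorem 5.4. The threshold is $1+O(p^{-1/2})$ standard errors for every full-rank design and all cluster sizes.

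## 7 Conclusion

After projection, the e-value ordering holds for all depths in MC's regime. For Mahalanobis depth it holds in finite samples and any dimension, with sharp thresholds. The halfspace result shows that this freedom of dimension does not extend to every depth. We leave open the critical dimension for projection depth, and the halfspace problem for nonlinear estimators.

# Appendix

## A Proofs of main results

### A.1 Proof of Theorem 5.1 and its corollaries

**Proof of part 1.** Write $h=h_L$, $\Delta'=\Delta(\mathcal M')$ and $\delta=\Delta(\mathcal M)-\Delta'\ge0$. By (1),

$$e(\mathcal M)=\mathbb Eh(A+\delta),\qquad e(\mathcal M')=\mathbb Eh(A+T).$$

The sign claim follows from (2), since $h$ is strictly decreasing.

The function $\omega(q)=-h'(q)=L/(L+q)^2$ is decreasing and convex. Convexity of $h$ gives

$$\omega(A+\kappa)(\kappa-T)\le h(A+T)-h(A+\kappa)\le\omega(A+T)(\kappa-T).$$

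The middle term has mean zero. We have $A\ge\Delta'$ and $\mathbb EA=\Delta'+d$. The left inequality and Jensen's inequality therefore yield

$$\kappa\,\omega(\Delta'+d+\kappa)\le\kappa\,\mathbb E\omega(A+\kappa)\le\mathbb E[T\omega(A+\kappa)]\le k\,\omega(\Delta'+\kappa).$$

This implies the upper bound in (3).

For the lower bound we may assume $B<\infty$. Note that $A+T\le\Delta'+|Z|^2$ and $\mathbb E[T|Z|^2]\le kB$. Use the right inequality, and then Jensen's inequality under the probability measure $(T/k)\,d\mathbb P$:

$$\kappa\,\omega(\Delta')\ge\kappa\,\mathbb E\omega(A+T)\ge\mathbb E[T\omega(A+T)]\ge k\,\omega(\Delta'+B).$$

Finally, $\omega(\Delta'+B)/\omega(\Delta')\ge(1+B/L)^{-2}$.

**Proof of part 2.** Adequate nested pairs have $\delta=0<\kappa$, which gives the chain. Also $e(\mathcal M_m)\ge e(\mathcal M_*)=\mathbb Eh(|Z|^2)\ge h(p)$, while $e(\mathcal M)\le h(\Delta(\mathcal M))$ by (1).

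For sharpness, let $Z$ be uniform on the sphere of radius $\sqrt p$ and let $|\mathcal M|=0$. Then $e(\mathcal M_*)=h(p)$ and $e(\mathcal M)=h(\Delta(\mathcal M))$. ∎

**Proof of Corollary 5.2.** By part 2, $\mathcal M_0$ beats every other adequate model in $\mathbb M_0$. Let $\mathcal M\in\mathbb M_0$ be inadequate, put $J=\mathcal S_0\setminus\mathcal S$, and let $\mathcal M'$ have free indices $\mathcal S\cup\mathcal S_0$. Since $\Theta_{\mathcal M}\subseteq\{\theta_J=0\}$,

$$\Delta(\mathcal M)\ge\theta_{0J}^\top(V_{JJ})^{-1}\theta_{0J}>|J|(1+p/L)^2\ge\kappa(\mathcal M,\mathcal M').$$

Hence $e(\mathcal M)<e(\mathcal M')\le e(\mathcal M_0)$. ∎

**Proof of Corollary 5.3.** Apply part 1 to $\mathcal M_{-j}\prec\mathcal M_*$. Here $\delta=\theta_{0j}^2/V_{jj}$ and $0<\kappa\le(1+p/L)^2$. ∎

### A.2 Proof of Theorem 5.4

Put $h=h_1$ and $F(\delta)=\mathbb Eh(A+T)-\mathbb Eh(A+\delta)$. This function is strictly increasing and vanishes at $\kappa$.

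**Proof of part 1.** We first reduce to a one-parameter family of laws. Let $Y=A+T$. On an enlarged space, take an event $E$ with $\mathbb P(E\mid A,T)=T/Y$, where $0/0=0$. Then

$$\mathbb E[Y;E]=k,\qquad \mathbb E[Y;E^c]=d,\qquad \mathbb E[Y1_{E^c}\mid A,T]=A .$$

In particular $\alpha=\mathbb P(E)\in(0,1)$. Conditional Jensen gives $\mathbb Eh(A+\delta)\le\alpha h(\delta)+\mathbb E[h(Y+\delta);E^c]$. Both $h$ and $h(\cdot)-h(\cdot+\delta)$ are convex. Jensen's inequality on $E$ and on $E^c$ now gives

$$F(\delta)\ge\alpha\Big[h\Big(\frac k\alpha\Big)-h(\delta)\Big]+(1-\alpha)\Big[h\Big(\frac d{1-\alpha}\Big)-h\Big(\frac d{1-\alpha}+\delta\Big)\Big].\tag{5}$$

For each $\alpha$, the following law attains equality. With probability $\alpha$, take a uniform point on the sphere of radius $\sqrt{k/\alpha}$ in the range of $P_{\mathcal M'}-P_{\mathcal M}$. Otherwise take one on the sphere of radius $\sqrt{d/(1-\alpha)}$ in the range of $P_{\mathcal M}$. Add an independent standard Gaussian in the remaining directions. The result has mean zero and identity covariance.

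Now let $\delta=c(kd^2)^{1/3}$ with $c>0$ fixed, so that $k\ll\delta\ll d$. If $\alpha\ge k/\delta$, the right side of (5) is positive. Otherwise write $\alpha=uk/\delta$ with $0<u<1$. Uniformly in $u$, the right side equals

$$-\frac{u(1-u)k}{(u+\delta)(1+\delta)}+(1+o(1))\frac\delta{d^2}=\frac k{\delta^2}\big(c^3-u(1-u)+o(1)\big).$$

If $c^3>1/4$, then eventually $\kappa<\delta$ for all laws. If $c^3<1/4$, the extremal law with $u=1/2$ eventually has $\kappa>\delta$.

**Proof of part 2.** Constants here depend only on $K$. By (3) we may assume that $d=p-1$ is large. The rows of $V^{-1/2}\Gamma$ are orthonormal. So $A=|P\varepsilon|^2$ for an orthogonal projection $P$ of rank $d$, and $T=\langle v,\varepsilon\rangle^2$ for a unit vector $v$. Expanding gives $\operatorname{Var}A\le(K+2)d$ and $\mathbb ET^2\le K+3$.

We claim that

$$\mathbb P(A<d/16)\le Ce^{-cd}.\tag{6}$$

Choose $a=a(K)$ so that $\mathbb P(|\varepsilon_i|\le a)\ge3/4$ and $\operatorname{Var}(\varepsilon_i\mid|\varepsilon_i|\le a)\ge1/2$ for all $i$. Let $J=\{i:|\varepsilon_i|\le a\}$. Since $\sum_iP_{ii}^2\le d$, Hoeffding's inequality gives $\sum_{i\in J}P_{ii}\ge d/2$ outside an event of probability $e^{-d/8}$.

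Condition on such a $J$ and on $(\varepsilon_i)_{i\notin J}$. The conditional mean of $A$ is at least $d/4$. By Talagrand's (1996) inequality, a convex 1-Lipschitz function of independent variables in $[-a,a]$ is at distance at least $t$ from its median with probability at most $4e^{-t^2/(16a^2)}$. Apply this to $|P\varepsilon|$. It shows first that the conditional median is at least $\sqrt d/2-C$, and then that (6) holds.

For $0\le\delta\le2$, put $\gamma=d^2/\{(1+A+\delta)(1+A+T)\}\le d^2$. On $\{A\ge d/16\}$ we have $|\gamma-1|\le C(|A-d|+1+T)/d$. Together with (6), this gives $\|\gamma-1\|_2\le C/\sqrt d$. Hence

$$d^2F(\delta)=\mathbb E[(\delta-T)\gamma]=\delta-1+O(d^{-1/2})$$

uniformly on $[0,2]$. The zero of $F$ is therefore $1+O(d^{-1/2})$. ∎

### A.3 Proof of Theorem 5.5

**Proof of part 1.** For adequate $\mathcal M$, Slutsky's lemma shows that $a_nV^{-1/2}(\Pi_{\mathcal M}\hat\theta-\theta_0)$ converges in law to $P_{\mathcal M}Z$. Affine invariance and (A) give $e(\mathcal M)\to\mathbb Eh(|P_{\mathcal M}Z|^2)$. By sphericity this is the stated limit. It is positive, and it strictly decreases in $|\mathcal M|$ because $Z$ has a density.

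For inadequate $\mathcal M$, the set $\Theta_{\mathcal M}$ lies at positive distance from $\theta_0$. The standardized estimate then tends to infinity in norm, and $e(\mathcal M)\to0$.

**Proof of part 2.** The standardized linear part $Q$ of the map is idempotent, has the range of $P_{\mathcal M}$, and differs from $P_{\mathcal M}$. Hence $\|Q\|>1$. The variable $|QZ|^2$ stochastically dominates $\|Q\|^2\chi_1^2$, whose tail eventually exceeds that of $\chi_p^2$. So for some $t>0$,

$$\mathbb P(|QZ|^2<t)<\mathbb P(|Z|^2<t).$$

Let $\phi_m(x)=x^m/(x^m+h(t)^m)$. As in part 1, the limiting e-values under $\phi_m\circ D$ are $\mathbb E\phi_m(h(|QZ|^2))$ and $\mathbb E\phi_m(h(|Z|^2))$. As $m\to\infty$ they tend to the two probabilities above. Take $\phi=\phi_m$ with $m$ large.

**Proof of part 3.** Here $Q=I-ab^\top$, where $a$ and $b$ are the $j$th columns of $V^{-1/2}$ and $V^{1/2}$. Thus $\langle a,b\rangle=1$ and $|a|^2|b|^2=v$.

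Take a plane containing $a$ and $b$. The map $Q$ preserves this plane and is the identity on its orthogonal complement. On the plane it has rank one and squared Frobenius norm $2-2+v=v$. So $|QZ|^2$ has the law of $\chi_{p-2}^2+v\chi_1^2$.

The limit $\mathbb Eh(|QZ|^2)$ is continuous and strictly decreasing in $v$. It exceeds $\mathbb Eh(\chi_p^2)$ at $v=1$ and vanishes as $v\to\infty$. This defines $v^*$.

Let $h=h_1$. Since $Z_1^2+Z_2^2$ is the average of $2Z_1^2$ and $2Z_2^2$, strict convexity gives $v^*>2$. Using $h(q)=\int_0^\infty e^{-t(1+q)}dt$ and substituting $t=s/p$, we find that $p^2$ times the difference of the two limits is

$$\int_0^\infty e^{-s/p}\Big(1+\frac{2s}p\Big)^{-(p-2)/2}\,p\Big[\Big(1+\frac{2vs}p\Big)^{-1/2}-\Big(1+\frac{2s}p\Big)^{-1}\Big]ds .$$

For $p\ge16$ the integrand is dominated by $(v+2)s(1+s/8)^{-4}$. The integral therefore tends to $\int_0^\infty e^{-s/2}(2-v)s\,ds=4(2-v)$. Hence $v^*\to2$. ∎

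### A.4 Proof of Theorem 5.6

Constants $c,C$ and implied constants depend only on $K$. We may assume $n\ge C$ and $p\le n$. Let $H$ be halfspace depth with respect to $[Z]$. Let $\Lambda(\lambda)=\log\mathbb Ee^{\langle\lambda,Z\rangle}$, with Legendre transform $\Lambda^*$.

Sub-Gaussianity gives $\Lambda(\lambda)\le C|\lambda|^2$. Chernoff's bound, together with a $1/2$-net of the sphere, then gives

$$H(z)\le e^{-c|z|^2},\qquad\mathbb P(|Z|>b\sqrt p)\le e^{-cb^2p}\quad(b\ge C).\tag{7}$$

Let $N$ be standard normal and $\Psi(x)=e^{x^2/2}\mathbb P(N\ge x)$. On $[0,\infty)$ this function is decreasing, with $\Psi(x)\asymp1/(1+x)$ and $|(\log\Psi)'(x)|\le C/(1+x)$.

**Lemma A.1.** *We have $\Lambda^*(0)=0$ and $\nabla\Lambda^*(0)=0$. For $|z|\le c\sqrt n$,*

$$\|\nabla^2\Lambda^*(z)-I\|\le\frac{C|z|}{\sqrt n},\qquad H(z)=\Psi(|z|)e^{-\Lambda^*(z)}\Big(1+O\Big(\frac{1+|z|}{\sqrt n}\Big)\Big).$$

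**Lemma A.2.** *Let $w=e^{-U}$, where $U\in C^2(\mathbb R^p)$, $U(0)=0$, $\nabla U(0)=0$ and $I/2\preceq\nabla^2U\preceq3I$. Let $P$ be an orthogonal projection and $u$ a unit vector with $Pu=0$. Put $X=PZ$, $S=\langle u,Z\rangle$ and $m=\mathbb Ew(X)$. Then $m\ge e^{-3p/2}$, and every smooth $f$ with $|f'|\le1$ satisfies*

$$\big|\mathbb E[f(S)w(X)]-m\,\mathbb Ef(N)\big|\le Cmp/\sqrt n .$$

Both lemmas are proved in Appendix B.

**Proof of part 1.** Put $\rho=b\sqrt p$, $\eta=\rho^2/\sqrt n$ and $G=\{|Z|\le\rho\}$. We choose $b\ge1$ large first. We then choose $c_0$ small, so that $\eta\le b^2c_0$ is as small as needed. The constants $c,C$ do not depend on $b$.

Let $r(z)=\Lambda^*(z)-|z|^2/2$. By Lemma A.1, its derivatives of order $i=0,1,2$ are $O(\rho^{3-i}/\sqrt n)$ on $|z|\le2\rho$. So for a unit vector $u\perp x$ and $|x|,|t|\le\rho$,

$$\frac{H(x+tu)}{H(x)}=\frac{\Psi(\sqrt{|x|^2+t^2})}{\Psi(|x|)}\exp\Big(-\frac{t^2}2+O(\eta(1+|t|))\Big).$$

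Consequently

$$H(x+tu)\le e^{C\eta-t^2/4}H(x),\qquad H(x+tu)\ge cH(x)\ \text{ if }|t|\le1.\tag{8}$$

Fix a smooth cutoff $\chi$ equal to $1$ on $[0,1]$ and $0$ on $[2,\infty)$. Set

$$U(x)=\tfrac12|x|^2+\tfrac12\log(1+|x|^2)+\chi(|x|/\rho)\,r(x).$$

The Hessian of the middle term lies between $-I/8$ and $I$. That of the last term has norm $O(\rho/\sqrt n)=O(\eta)$. So Lemma A.2 applies to $w=e^{-U}\le1$. By Lemma A.1, $cw\le H\le Cw$ on $|x|\le\rho$.

By (7) and $m\ge e^{-3p/2}$, both $\mathbb P(G^c)$ and $\sup_{|z|\ge\rho}H(z)$ are at most $\beta m$. Here $\beta\to0$ as $b\to\infty$, uniformly in $p$ and $P$.

For the first claim it suffices to take $|\mathcal M'|=|\mathcal M|+1$. Put $P=P_{\mathcal M}$, and let $u$ span the range of $P_{\mathcal M'}-P_{\mathcal M}$. Then $e(\mathcal M)=\mathbb EH(X)$ and $e(\mathcal M')=\mathbb EH(X+Su)$. By (8) and Lemma A.2,

$$\begin{aligned}e(\mathcal M)-e(\mathcal M')&\ge\mathbb E\big[H(X)(1-e^{C\eta-S^2/4});G\big]-\beta m\\&\ge c\,\mathbb E\big[w(X)(1-e^{-S^2/4})\big]-C(\eta+\beta)m\\&\ge m\big\{c(1-\sqrt{2/3})-C(\eta+\beta)\big\}>0 .\end{aligned}$$

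For the second claim, use the same notation with $\mathcal M=\mathcal M_{-j}$ and $\mathcal M'=\mathcal M_*$. Apply Lemma A.2 to a fixed nonzero smooth bump $0\le f\le1_{[-1,1]}$. With (8), this gives

$$e(\mathcal M_*)\ge c\,\mathbb E\big[w(X);\,|S|\le1,\ G\big]\ge cm.\tag{9}$$

Write $\Delta=\Delta(\mathcal M_{-j})$. By (1), $e(\mathcal M_{-j})=\mathbb EH(X\pm\sqrt\Delta\,u)$ for one choice of sign. This is at most $(Ce^{-\Delta/4}+\beta)m$ if $\Delta\le\rho^2$, and at most $\beta m$ otherwise. It is below the bound (9) when $\beta$ is small and $\Delta\ge C_0$.

For the third claim, (1) and (7) give $e(\mathcal M)\le e^{-c\Delta(\mathcal M)}$, while (9) gives $e(\mathcal M_*)\ge ce^{-3p/2}$.

**Proof of part 2.** Let $d=p-1$. Take $\xi_i=(\varepsilon_i,\sqrt{1+\varepsilon_i/2}\,Y_i)$, with independent uniform signs $\varepsilon_i$ and $Y_i\sim\mathcal N(0,I_d)$. This vector is centered, has identity covariance, and is sub-Gaussian with an absolute $K$.

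Put $S=n^{-1/2}\sum_i\varepsilon_i$ and $s(t)=1+t/(2\sqrt n)$. Then $Z$ has the law of $(S,\sqrt{s(S)}\,Y)$, with $Y\sim\mathcal N(0,I_d)$ independent of $S$. Hence

$$\Lambda(a,\lambda)=\frac{|\lambda|^2}2+\Lambda_S\Big(a+\frac{|\lambda|^2}{4\sqrt n}\Big),\qquad\Lambda^*(t,y)=\Lambda_S^*(t)+\frac{|y|^2}{2s(t)}\quad(|t|\le\sqrt n).$$

Here $\Lambda_S$ is the cumulant generating function of $S$, so $\Lambda_S^*\ge0=\Lambda_S^*(0)$.

Fix $b\ge2$ with $\mathbb P(|Z|>b\sqrt p)\le e^{-p}$. If $c_1$ is small, Lemma A.1 gives $H(z)\asymp e^{-\Lambda^*(z)}/(1+|z|)$ on $|z|\le b\sqrt p$. Since $s(S)\ge1/2$,

$$e(\mathcal M_*)\le C\,\mathbb E\big[|Y|^{-1}e^{-|Y|^2/2}\big]+e^{-p}\le Cd^{-1/2}2^{-d/2}.$$

For $e(\mathcal M_{-1})=\mathbb EH(0,\sqrt{s(S)}\,Y)$, restrict to $S\le-1$ and $|Y|^2\le2d$. We have $\mathbb P(S\le-1)\ge c$. A Gaussian change of scale and Markov's inequality give

$$e(\mathcal M_{-1})\ge\frac c{\sqrt d}\,\mathbb E\big[e^{-s(-1)|Y|^2/2};|Y|^2\le2d\big]\ge\frac c{\sqrt d}\Big(2-\frac1{2\sqrt n}\Big)^{-d/2}.$$

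So $e(\mathcal M_{-1})/e(\mathcal M_*)\ge c\,e^{d/(8\sqrt n)}$. This exceeds $1$ when $p\ge C_1\sqrt n$. ∎

### A.5 Proof of Theorem 5.7

Fix $j$, and let $\mathbb E_r$ denote the average over $r$. Put $T_r=g_{rj}^2/\hat V_{jj}$ and $A_r=Q_r-T_r\ge0$, so that $\mathbb E_rT_r=1$. Let $\kappa_j$ solve (2) under $\mathbb E_r$. Then $j\in\hat{\mathcal S}$ exactly when $\hat\theta_j^2>\kappa_j\hat V_{jj}$.

Given the data, $R\hat V_{jj}/(\tau\hat\sigma_j)^2\sim\chi_R^2$. By Chernoff's bound, $\hat V_{jj}^{1/2}/(\tau\hat\sigma_j)$ lies in $[1-\epsilon,1+\epsilon]$ except with probability $2e^{-R\epsilon^2/2}$. It remains to place $\sqrt{\kappa_j}$ in the same interval.

Suppose $L\ge R/\epsilon$. Since $Q_r\le R$, the proof of (3) applies with $d$ and $B$ replaced by $R$. It gives $(1+\epsilon)^{-2}\le\kappa_j\le(1+\epsilon)^2$.

In the other case, the $g_r$ are almost surely linearly independent, so $Q_r=R$. Equation (2) becomes $\mathbb E_rh_L(R-T_r+\kappa_j)=h_L(R)$. Jensen's inequality gives $\kappa_j\ge1$. Rearranging the equation gives

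$$\kappa_j=\frac{\mathbb E_r[T_r\omega_r]}{\mathbb E_r\omega_r}\le\frac{\max_r\omega_r}{\min_r\omega_r}\le\frac1{1-\max_rT_r/R},\qquad\omega_r=\frac1{L+R-T_r+\kappa_j}.$$

Each $T_r/R$ is a squared coordinate of a uniform point on the unit sphere of $\mathbb R^R$. By the spherical cap bound, it exceeds $\epsilon$ with probability at most $2e^{-R\epsilon/2}$. Outside these $R$ events, $\kappa_j\le(1-\epsilon)^{-1}\le(1+\epsilon)^2$. A union bound over $j$ finishes the proof. ∎

## B Proofs of auxiliary results

**Proof of Lemma A.1.** Tilt the law of $\xi_1$ by $e^{\langle\lambda,\xi_1\rangle/\sqrt n}$, with $|\lambda|\le\sqrt n$. The normalizing constant is at least $1$. By Cauchy–Schwarz, all unit marginals of the tilted law have third absolute moment at most $C$.

The third derivatives of $\Lambda$ are $n^{-1/2}$ times third central moments of this law. Thus $\|\nabla^2\Lambda(\lambda)-I\|\le C|\lambda|/\sqrt n$.

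For $|z|\le c\sqrt n$, the map $\lambda\mapsto z+\lambda-\nabla\Lambda(\lambda)$ is a contraction of the ball of radius $2|z|$. Its fixed point $\lambda(z)=z+O(|z|^2/\sqrt n)$ attains the supremum defining $\Lambda^*(z)$. Moreover $\nabla\Lambda^*(z)=\lambda(z)$ and $\nabla^2\Lambda^*(z)=\nabla^2\Lambda(\lambda(z))^{-1}$. This proves the claims on $\Lambda^*$.

Fix a unit vector $u$ and $0\le x\le c\sqrt n$. The same argument in one dimension shows that $J_u(x)=\sup_t\{tx-\Lambda(tu)\}$ is attained at some $t=x(1+O(x/\sqrt n))$. Under the tilt by $tu$, the variable $Y=\langle u,Z\rangle-x$ is a centered i.i.d. sum with variance $\sigma^2=1+O(x/\sqrt n)$. Changing measure,

$$\mathbb P(\langle u,Z\rangle\ge x)=e^{-J_u(x)}\,\tilde{\mathbb E}\big[e^{-tY};Y\ge0\big].$$

The function $e^{-ty}1_{\{y\ge0\}}$ has total variation at most $2$. By the Berry–Esseen theorem, the last expectation is $\Psi(t\sigma)+O(n^{-1/2})$. The properties of $\Psi$ then give, uniformly in $u$,

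$$\mathbb P(\langle u,Z\rangle\ge x)=\Psi(x)e^{-J_u(x)}\big(1+O((1+x)/\sqrt n)\big).\tag{10}$$

If $x=\langle u,z\rangle\ge0$, then $J_u(x)\le\Lambda^*(z)$ and $\Psi(x)\ge\Psi(|z|)$. If $\langle u,z\rangle<0$, use monotonicity and (10) at $x=0$. This proves the lower bound on $H(z)$.

For the upper bound, take $u=\lambda(z)/|\lambda(z)|$, or any $u$ if $z=0$. Then $J_u(\langle u,z\rangle)=\Lambda^*(z)$ and $\langle u,z\rangle=|z|(1+O(|z|/\sqrt n))$. Apply (10). ∎

**Proof of Lemma A.2.** We have $|x|^2/4\le U(x)\le3|x|^2/2$. Jensen's inequality gives $m\ge e^{-3p/2}$.

Stein's equation $g'(t)-tg(t)=f(t)-\mathbb Ef(N)$ has a solution with $|g|,|g'|,|g''|\le2$ (Chen et al., 2011, Lemma 2.4). Put $F(z)=g(\langle u,z\rangle)w(Pz)$. Since $Pu=0$, the quantity to be bounded is

$$\mathcal R=\big|\mathbb E\,\partial_uF(Z)-\mathbb E[SF(Z)]\big| .$$

Let $\zeta=\xi_1/\sqrt n$, $Z'=Z-\zeta$, $X'=PZ'$ and $a=P\nabla U(X')$, so that $|a|\le3|X'|$. For $0\le s\le1$, convexity and the Hessian bound give

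$$w(X'+sP\zeta)\le w(X')e^{|\langle a,\zeta\rangle|}=:\bar w,\qquad|\langle\nabla U(X'+sP\zeta),P\zeta\rangle|\le|\langle a,\zeta\rangle|+3|\zeta|^2 .$$

With $Y=|\zeta|+|\langle a,\zeta\rangle|+|\zeta|^2$, it follows that

$$\Big|\frac{d^2}{ds^2}F(Z'+s\zeta)\Big|\le C\bar wY^2,\qquad\Big|\frac d{ds}\partial_uF(Z'+s\zeta)\Big|\le C\bar wY .$$

By exchangeability, $\mathbb E[SF(Z)]=n\,\mathbb E[\langle u,\zeta\rangle F(Z'+\zeta)]$. Expand $F$ about $Z'$. The constant term has mean zero, and the linear term contributes $\mathbb E\,\partial_uF(Z')$. Therefore

$$\mathcal R\le C\,\mathbb E\big[\bar w\,(n|\langle u,\zeta\rangle|Y^2+Y)\big].$$

Conditionally on $Z'$, sub-Gaussianity and $p\le n$ give

$$\|\langle u,\zeta\rangle\|_4\le\frac C{\sqrt n},\qquad\|Y\|_8\le C\sqrt{\frac{p+|X'|^2}n},\qquad\big\|e^{|\langle a,\zeta\rangle|}\big\|_2\le Ce^{C|X'|^2/n}.$$

Hölder's inequality now yields

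$$\mathcal R\le\frac C{\sqrt n}\,\mathbb E\big[w(X')(p+|X'|^2)e^{C|X'|^2/n}\big].$$

Where $|X'|^2\le24p$, the integrand is at most $Cp\,w(X')$. Elsewhere, since $n\ge C$, it is at most $Ce^{-|X'|^2/16}\le Ce^{-3p/2}\le Cm$.

Finally, $\mathbb E[U(X)\mid Z']\le U(X')+3p/(2n)$. Conditional Jensen then gives $\mathbb Ew(X')\le e^{3/2}m$. Hence $\mathcal R\le Cmp/\sqrt n$. ∎
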